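\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LNS}{\mathsf{LNS}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}

\begin{document}

\title{Scheduling and Routing in Dynamic Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic gossip, agents exchange secrets and telephone numbers in calls. Under the protocol Learn New Secrets, an agent may only call someone whose secret it lacks. The initial networks on which every execution spreads all secrets are known, and so are those on which some execution does. But a call consists of two choices: who calls, and who is called. We ask when success can be forced by a player who makes only one of these choices, while an adversary makes the other. Both players see the network and all earlier calls. The player who picks the callers can force success if and only if the network is weakly connected and no node without outgoing edges is a cut vertex. For $n\geq 2$ agents, $2n-3$ calls then suffice. In contrast, it is $\PSPACE$-complete to decide whether the player who picks the callees can force success, already for networks with two strongly connected components. Whenever the second player can force success, so can the first. The two new notions of success and the two known ones form a strict chain.
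\end{abstract}

\section{Introduction}

\paragraph*{Gossip}
Each of $n$ agents has a secret, and two agents in a telephone call tell each other all the secrets they know. For $n\geq4$ it takes $2n-4$ calls to inform everybody of everything \cite{baker,survey}. Such a schedule is planned in advance. A gossip protocol only says which calls are permitted. In the protocol $\LNS$, for \emph{Learn New Secrets}, $x$ may call $y$ if $x$ does not know the secret of $y$ \cite{attamah}.

\paragraph*{Dynamic gossip}
Van Ditmarsch, van Eijck, Pardo, Ramezanian and Schwarzentruber \cite{dynamic} study the setting where a directed graph records who has whose number, and where numbers are passed on along with secrets. Here $\LNS$ can get stuck. They call a protocol \emph{strongly successful} on a graph if all its maximal executions inform everybody, and \emph{weakly successful} if some execution does. They prove that, among weakly connected graphs, $\LNS$ is strongly successful exactly on the suns, and weakly successful exactly on the graphs that are neither a bush nor a double bush. (Section~\ref{sec.games} recalls these terms.) On all graphs in between, the outcome depends on the choices that are made. Their five other protocols have no such gap, if for three of them only fair executions count.

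\paragraph*{Scheduling and routing}
To explain why their protocols are distributed, the authors of \cite{dynamic} split a call into two steps. First the environment selects an agent, and then that agent selects someone to call. Strong success treats both steps as hostile, and weak success treats both as friendly. What if one step is friendly and the other hostile?

We say that $\LNS$ is \emph{schedulable} on a graph if success can be forced by choosing the callers, no matter whom they call. It is \emph{routable} if success can be forced by choosing the callees, no matter who gets to call. Three examples show the difference. We write $xy$ for a call from $x$ to $y$.

On the path $a\to b\to c$ a caller never has a choice. The sequence $ab;bc;ac$ succeeds, whereas after $bc;ab$ agent $c$ is stuck without the secret of $a$. So here $\LNS$ is schedulable and not routable.

On the graph $c\leftarrow a\to b\leftarrow d$ the sequence $ab;db;bc;ac;dc$ succeeds. However, we will see that no order of callers succeeds if $a$ prefers $c$ to $b$. Here $\LNS$ is weakly successful and not schedulable.

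On the square with edges $a\leftrightarrow b$, $c\leftrightarrow d$, $a\to c$ and $b\to d$, the sequence $cd;ac;ab;cb$ leaves $d$ stuck. This is avoided if $a$ and $b$ first talk to each other and then use their next turns to call $c$ and $d$, respectively. Here $\LNS$ is routable and not strongly successful.

\paragraph*{Control in gossip}
We have not found this question in the literature. The closest work is by van Ditmarsch, Gattinger, Kuijer and Pardo \cite{strengthening}. They \emph{strengthen} $\LNS$ by letting agents rule out calls on the basis of what they know, and show that no symmetric strengthening of this kind turns weak success into strong success on all graphs. A strengthening can make an agent wait and can also restrict its callee. It thus affects both choices, using local information. Our players have full information, but make only one of the choices. The two choices are also distinguished in the notions of agent-fairness and rule-fairness, see Apt and Wojtczak \cite{apt}, who also discuss the complexity of verifying gossip protocols. Several reachability problems for ordinary gossip are NP-complete \cite{fenner}.

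\paragraph*{Results}
All results concern initial graphs, where each agent only knows its own secret, and players who see the graph and all earlier calls. A \emph{hinge} is an agent who has no number but its own and whose removal disconnects the graph.

We show that $\LNS$ is schedulable exactly on the weakly connected graphs without a hinge, and that $2n-3$ calls then suffice for $n\geq2$ (Theorem~\ref{thm.schedule}). This is within one call of what can be achieved with full control on a complete graph. We then show that
\[\text{strongly successful}\ \Rightarrow\ \text{routable}\ \Rightarrow\ \text{schedulable}\ \Rightarrow\ \text{weakly successful},\]
and that no implication can be reversed (Theorem~\ref{thm.chain}). Three of these four properties are simple conditions on the graph. The remaining one, routability, is $\PSPACE$-complete (Theorem~\ref{thm.route}). So, unless $\mathrm{NP}=\PSPACE$, neither routability nor its failure has certificates that can be checked in polynomial time.

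\paragraph*{Outline}
Section~\ref{sec.games} defines the game and collects elementary facts. Section~\ref{sec.schedule} is about scheduling and Section~\ref{sec.route} is about routing. Section~\ref{sec.end} concludes. The Appendix proves the hardness of an auxiliary game.

\section{Gossip graphs and gossip games}\label{sec.games}

\subsection{Gossip graphs}

The first definition follows \cite{dynamic}.

\begin{definition}[Gossip graph, call]
A \emph{gossip graph} $G=(A,N,S)$ consists of a finite set $A$ of $n\geq1$ agents and, for each $x\in A$, the sets $N_x,S_x\subseteq A$ of agents whose numbers, respectively secrets, $x$ holds. It is \emph{initial} if $S_x=\{x\}\subseteq N_x$ for all $x$. The \emph{call} $xy$ replaces $N_x$ and $N_y$ by their union, and likewise $S_x$ and $S_y$. It is \emph{$\LNS$-permitted} if $y\in N_x\setminus S_x$. Agent $x$ is an \emph{expert} if $S_x=A$.
\end{definition}

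From now on $G$ is an initial gossip graph, and graph terminology always refers to it. There is an edge $x\to y$ if $x\neq y$ and initially $y\in N_x$. A \emph{neighbour} is a successor or a predecessor, and a \emph{terminal} is an agent without successors. \emph{Reachable} means reachable by a directed path, possibly of length $0$. Weak connectivity ignores directions. We write $X+x$ and $X-x$ for adding and removing an element, and $G-x$ for deleting an agent. For $X\subseteq A$ we let
\[\partial X=\{y\notin X\mid x\to y\text{ for some }x\in X\}.\]

The symbols $N_x$ and $S_x$ denote the sets after the calls made so far. We say that $x$ \emph{knows} $y$ if $y\in S_x$. The members of $O_x=N_x\setminus S_x$ are the \emph{options} of $x$. An agent is \emph{active} if it has an option, and \emph{fresh} if it has not taken part in any call.

\subsection{Gossip games}

\begin{definition}[Gossip game]
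The \emph{gossip game} on $G$ is played by Scheduler and Router, who both see $G$ and all earlier moves. In each round Scheduler \emph{selects} an active agent $x$, Router \emph{routes} $x$ to some $y\in O_x$, and the call $xy$ is made. The play ends when nobody is active. It is \emph{successful} if all agents are then experts.
\end{definition}

A caller always learns a secret, so a play has at most $n(n-1)$ rounds. The plays are exactly the maximal executions of $\LNS$.

\begin{definition}[Success]
On $G$, protocol $\LNS$ is
\begin{itemize}
\item \emph{strongly successful} if all plays are successful;
\item \emph{routable} if Router has a strategy all of whose plays are successful;
\item \emph{schedulable} if Scheduler has a strategy all of whose plays are successful;
\item \emph{weakly successful} if some play is successful.
\end{itemize}
\end{definition}

As the game is finite, the opponent need not be malicious. If the callers are drawn at random, each active agent having positive probability, then Router can achieve success with probability $1$ iff $\LNS$ is routable. The same goes for Scheduler and random callees.

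For comparison we recall the classes of \cite{dynamic}; our proofs do not use them. A weakly connected graph is a \emph{sun} if its non-terminals induce a strongly connected graph. A \emph{bush} is a tree with all edges directed towards a root of in-degree at least $2$. A \emph{double bush} is a union of two bushes whose only common node is a leaf with an edge to both roots.

\subsection{Elementary combinatorial results}

Scheduler \emph{runs} an agent $x$ by selecting it repeatedly until it is inactive.

\begin{lemma}\label{lem.elem}
The following hold throughout a play.
\begin{enumerate}
\item $O_x=\partial S_x$. A call $xy$ leaves both agents with the options $(O_x\cup O_y)\setminus(S_x\cup S_y)$.
\item An inactive agent who knows $y$ knows all agents reachable from $y$.
\item If everyone who knows $y$ also knows $z$, then this remains so.
\item If $\partial X=\emptyset$ and only agents in $X$ have been selected, then all calls were within $X$.
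\item If all agents are reachable from $x$, then in a run of $x$ it calls every other agent who was fresh when the run began.
\end{enumerate}
\end{lemma}

\begin{proof}
The equation $N_x=S_x\cup\partial S_x$ holds initially and is preserved by taking unions. This gives item 1, and items 2 and 4 follow. Item 3 holds because the new set of secrets in a call is a union of old ones. For item 5, the run makes $x$ an expert by item 2. Nobody else makes a call during the run, so the secret of a fresh agent stays with that agent until $x$ calls it.
\end{proof}

A \emph{base} of $G$ is an inclusion-minimal set $T\subseteq A$ such that every agent is reachable from a member of $T$. We write $D_b$ for the set of agents from which $b$ is reachable.

\begin{lemma}\label{lem.base}
Let $T$ be a base and $b\in T$. Then $D_b$ is closed under predecessors, $T\cap D_b=\{b\}$, and every agent in $D_b$ is reachable from $b$. In particular, all neighbours of $b$ are reachable from $b$.
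\end{lemma}

\begin{proof}
The first claim is clear. If $D_b$ contained another member of $T$, we could omit $b$ from $T$. An agent in $D_b$ is reachable from some $t\in T$. Then $t\in D_b$, so $t=b$.
\end{proof}

\section{Graph characterization of schedulability}\label{sec.schedule}

No play is successful on a graph that is not weakly connected. For Scheduler there is just one further obstacle.

\begin{definition}[Hinge]
A \emph{hinge} of a weakly connected graph $G$ is a terminal $r$ such that $G-r$ has at least two weakly connected components.
\end{definition}

\subsection{Where $\LNS$ is not schedulable}

The root of a bush is a hinge. The next proof extends the observation of \cite{dynamic} that an early caller of that root is left behind.

\begin{proposition}\label{prop.hinge}
If $G$ has a hinge, then $\LNS$ is not schedulable on $G$.
\end{proposition}

\begin{proof}
Let $r$ be a hinge and let $A_1,\dots,A_m$ be the components of $G-r$. Router routes an agent to $r$ only if it has no other option. This maintains, for all $i$ and $x\in A_i$,
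\[\text{(a) } O_r=\emptyset,\qquad \text{(b) } O_x\subseteq A_i+r,\qquad \text{(c) } S_x\subseteq A_i\cup S_r.\]
Indeed, these hold initially. By (a) and (b), a call is either within one component, or from an agent $x$ with $O_x=\{r\}$ to $r$. A call of the first kind clearly preserves all three. A call of the second kind can only enlarge $S_r$, and it leaves $x$ and $r$ with the same secrets and without options.

Suppose that the play is successful. For each $i$, consider the call in which $r$ comes to know all of $A_i$. By (c), a caller from another component tells $r$ nothing new about $A_i$. So the caller is in $A_i$, and these $m\geq2$ calls are distinct. Let $xr$ be the earliest of them, with $x\in A_i$, and let $X$ be the value of $S_x=S_r$ just after it. Then $A_i\subseteq X\neq A$ and $\partial X=\emptyset$. From this moment on:
\begin{center}
(d) every $z\in A_i+r$ knows $x$ or has $S_z\subseteq X$.
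\end{center}
This is true at first by (c). Agent $r$ will always know $x$. The agents in $A_i$ only talk to agents in $A_i+r$, and such calls preserve (d).

As long as $S_x=X$, agent $x$ cannot call. Anyone who calls $x$ is in $A_i$ and does not know $x$, so by (d) the call leaves $S_x=X$. Hence $x$ never becomes an expert, a contradiction.
\end{proof}

\subsection{Where $\LNS$ is schedulable}

Scheduler will let one agent make the first call, solve the problem for the other agents, and let the same agent make the last call. This pattern is classical, and it is used in \cite{dynamic} as well, as is the merging of nodes. The difficulty is that Scheduler cannot choose where the first call goes, and must keep Router from calling the first agent in the meantime. Starting from a base solves both problems.

\begin{lemma}\label{lem.contract}
Let $G$ be weakly connected without a hinge, with $n\geq3$. Let $T$ be a base, $b\in T$ and $b\to u$. Let $G'$ be the initial gossip graph obtained from $G-b$ by adding an edge $u\to y$ for each successor $y\neq u$ of $b$. Then:
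\begin{enumerate}
\item $\partial\{b,u\}\neq\emptyset$;
\item $G'$ is weakly connected and has no hinge;
\item $G'$ has a base $T'\subseteq T-b+u$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem.base} throughout, and also the following consequence of the definition of $G'$:
\begin{center}
an agent $x\neq b$ that is reachable from $b$ in $G$ is reachable from $u$ in $G'$.\quad$(*)$
\end{center}
\begin{enumerate}
\item Suppose $\partial\{b,u\}=\emptyset$. Then $D_b\subseteq\{b,u\}$. If $u\in D_b$, no edge enters or leaves $\{b,u\}$, which contradicts weak connectivity. If $u\notin D_b$, then $u$ is a terminal and the only neighbour of $b$. So $u$ is a hinge, again a contradiction.

\item Every $x\neq b$ is joined by an undirected path in $G-b$ to a neighbour of $b$. By $(*)$ that neighbour is reachable from $u$ in $G'$. So $G'$ is weakly connected.

Let $t$ be a terminal of $G'$. By item 1, $t\neq u$. We first show that $G-t$ is weakly connected. If $t$ is a terminal of $G$, this holds by assumption. Otherwise $b$ is the only successor of $t$. The predecessors of $t$ then lie in $D_b$, so they are reachable from $b$ by simple paths. These paths avoid $t$, since after $t$ they would have to return to $b$. Thus all neighbours of $t$ lie in one component of $G-t$, and $G-t$ is weakly connected.

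It follows that every $x\notin\{b,t\}$ is joined by an undirected path in $G-b-t$ to a neighbour $p\neq t$ of $b$. By $(*)$ there is a directed path from $u$ to $p$ in $G'$, and it cannot pass through the terminal $t$. So $G'-t$ is weakly connected.

\item Directed paths from $T-b$ avoid $b$, so they exist in $G'$. With $(*)$, all agents of $G'$ are reachable from $T-b+u$. Take a minimal subset with this property.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop.schedule}
Let $G$ be weakly connected without a hinge, with $n\geq2$, and let $T$ be a base. Scheduler can force success in $2n-3$ calls, selecting only agents who know a member of $T$.
\end{proposition}

\begin{proof}
We use induction on $n$. Scheduler selects some $b\in T$. This agent has a neighbour, so it is active by Lemma~\ref{lem.base}. Say it is routed to $u$. If $n=2$ we are done. Otherwise take $G'$ and $T'$ from Lemma~\ref{lem.contract}. Scheduler now follows the strategy for $G'$ and $T'$, copying Router's moves into a simulated play on $G'$. Primes refer to that play. We show that the copying is legal, and that for all $x\neq b$:
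\begin{itemize}
\item[(i)] $S_x=S'_x+b$ if $u\in S'_x$, and $S_x=S'_x$ otherwise;
\item[(ii)] if $S'_x$ meets both $T'$ and $D_b$, then $u\in S'_x$.
\end{itemize}
Both hold at the start of the simulation, the second because $T'\cap D_b\subseteq\{u\}$.

Let $x$ be selected, so that $S'_x$ meets $T'$. By (i), $S_x$ meets $T$. By (i) and the definition of $G'$ we have $O_x-b=O'_x$. Suppose $b\in O_x$. Then $S'_x$ contains a predecessor of $b$, so (ii) and (i) give $b\in S_x$, which is absurd. Therefore $O_x=O'_x$, and Router's choice $y$ is legal in both plays.

The call $xy$ clearly preserves (i). For (ii), assume $u\notin S'_x\cup S'_y$. Then $S_x=S'_x$ misses $D_b$. As $y\in\partial S_x$ and $D_b$ is closed under predecessors, $y\notin D_b$. If $y$ is fresh in the simulated play, then $S'_y=\{y\}$. Otherwise $S'_y$ meets $T'$, because all callers so far knew a member of $T'$, and then $S'_y$ misses $D_b$ by (ii). In both cases $S'_x\cup S'_y$ misses $D_b$, as required.

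After $2(n-1)-3$ simulated calls, all agents other than $b$ are experts by (i). Agent $b$ still has $S_b=\{b,u\}$, so it is active by Lemma~\ref{lem.contract}.1. Scheduler selects it, and whoever it calls is an expert. This makes $2n-3$ calls in all.
\end{proof}

\begin{theorem}\label{thm.schedule}
$\LNS$ is schedulable on an initial gossip graph $G$ iff $G$ is weakly connected and has no hinge. In that case, if $n\geq2$, Scheduler can force success in $2n-3$ calls.
\end{theorem}

\begin{proof}
The case $n=1$ is trivial. Otherwise combine Propositions~\ref{prop.hinge} and~\ref{prop.schedule}.
\end{proof}

The condition can be tested in linear time by computing cut vertices \cite{tarjan}, and the moves of the strategy can be computed in polynomial time. Adding an edge to a weakly connected graph never creates a hinge. So we also get the following, although more numbers give the adversary more freedom.

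\begin{corollary}
$\LNS$ is schedulable on every weakly connected graph without terminals. If it is schedulable on $G$, it remains so when edges are added.
\end{corollary}

\section{Complexity of routability}\label{sec.route}

Subsection~\ref{sub.chain} gives a necessary and a sufficient condition for routability, and compares the four notions of success. Subsection~\ref{sub.graph} translates an auxiliary game into a gossip graph. Subsections~\ref{sub.no} and~\ref{sub.yes} prove that the translation is correct.

\subsection{Routable implies schedulable}\label{sub.chain}

A hostile Scheduler can exhaust the calls in one part of the graph before anything else happens. This device comes from the proof of the sun characterization in \cite{dynamic}.

\begin{proposition}\label{prop.root}
If $\LNS$ is routable on $G$, there is an agent from which all agents are reachable.
\end{proposition}

\begin{proof}
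Let $b$ belong to a base, let $R$ be the set of agents reachable from $b$, and suppose $R\neq A$. Scheduler selects agents in $R$ as long as possible. Then $b$ is inactive with $S_b\subseteq R$, and the agents outside $R$ are fresh. By Lemmas~\ref{lem.elem}.2 and~\ref{lem.base}, everyone who knows a member of $D_b$ knows $b$, and this remains so. Since the predecessors of $b$ are in $D_b$, nobody will ever have $b$ as an option. So $b$ never becomes an expert.
\end{proof}

We call $G$ a \emph{$(B,K)$-graph} if it has exactly two strongly connected components $B$ and $K$, and an edge from $B$ to $K$. Then $\partial K=\emptyset$, and all agents are reachable from each member of $B$. An agent is \emph{clean} if it knows no member of $K$. Clean agents belong to $B$.

\begin{lemma}\label{lem.match}
Consider a position of the game on a $(B,K)$-graph in which all agents in $B$ are clean. Suppose there is an injection $\mu\colon K\to B$ with $k\in O_{\mu(k)}$ for all $k\in K$. Then Router can force success from this position.
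\end{lemma}

\begin{proof}
A clean agent is routed to a clean option if it has one. If $\mu(k)$ is clean and has no clean option, it is routed to $k$, which is still an option. All other choices are arbitrary.

We claim that an agent who is not clean never has a clean option. At first these agents are the members of $K$. They have only talked to each other, so their options are in $K$. Given the claim, each call is either between two clean agents, who stay clean, or between two agents without clean options. By Lemma~\ref{lem.elem}.1 the claim is preserved.

So an agent can only cease to be clean by making a call while it has no clean option. At the end of the play all agents in $B$ are experts, by Lemma~\ref{lem.elem}.2. Hence each $\mu(k)$ has called $k$. Thus $k$ knows a member of $B$, and is an expert as well.
\end{proof}

\begin{theorem}\label{thm.chain}
For $\LNS$ on initial gossip graphs, strongly successful implies routable, routable implies schedulable, and schedulable implies weakly successful. None of the converses holds.
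\end{theorem}

\begin{proof}
The first and last implications are immediate. Let $\LNS$ be routable and $n\geq2$, and let $b$ be as in Proposition~\ref{prop.root}. A terminal $t$ differs from $b$, and the directed paths from $b$ to the other agents avoid $t$. So $G$ is weakly connected without a hinge, and Theorem~\ref{thm.schedule} applies.

The converses fail for the three examples in the introduction. On the square, Lemma~\ref{lem.match} applies with $\mu(c)=a$ and $\mu(d)=b$. The path was settled there. In $c\leftarrow a\to b\leftarrow d$, agent $b$ is a hinge.
\end{proof}

\subsection{Gossip graphs for list games}\label{sub.graph}

\begin{definition}[List game]
A \emph{list game} consists of a finite set of \emph{cells}, a finite set of at least two \emph{jobs}, and for each job a non-empty family of sets of cells, its \emph{lists}. In each round Asker names a job not named before, and one of its lists. Chooser must take a cell from that list that has not been taken before. Chooser wins by doing so for all jobs, and otherwise Asker wins. In the variant \emph{with a joker}, one new cell $d$ is added to all lists.
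\end{definition}

The proof of the following lemma is in the Appendix.

\begin{lemma}\label{lem.list}
Every problem in $\PSPACE$ has a polynomial-time translation into list games such that Chooser wins on yes-instances, and Asker wins on no-instances even in the variant with a joker.
\end{lemma}

\begin{definition}[Graph of a list game]
Let $\Gamma$ be a list game. A \emph{request} is a pair $y=(j,L)$ of a job and one of its lists. Let $Q$ be the set of requests. For each unordered pair of requests with different jobs, create $|Q|+1$ new \emph{keys}. Let $K_y$ be the set of keys created for the pairs that contain $y$.

Let $U$ consist of the requests, a \emph{leaf} $(y,k)$ for each $y\in Q$ and $k\in K_y$, a \emph{helper} $h_j$ for each job $j$, and the cells, among which we now count $d$. Let $W$ consist of a \emph{directory} $w_x$ for each $x\in U$, and let $B=U\cup W$. Let $K$ consist of the keys and enough further agents to make
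\[|K|=|B|-|Q|.\]
The initial gossip graph $G_\Gamma$ has agents $B\cup K$ and the following edges.
\begin{center}
\upshape
\begin{tabular}{l|l}
agent & successors\\\hline
leaf $(y,k)$ & $y$ and $k$\\
request $(j,L)$ & $h_j$ and the cells in $L$\\
helper & $d$ and all of $K$\\
cell, including $d$ & all of $W$ and all of $K$\\
directory & all other agents\\
member of $K$ & all other members of $K$
\end{tabular}
\end{center}
\end{definition}

There are no more keys than leaves, so $K$ can be given the stated size. Clearly $G_\Gamma$ is a $(B,K)$-graph and can be built in polynomial time. We call $(y,k)$ a leaf of $y$, and also of the job of $y$. For distinct requests $y$ and $y'$,
\begin{equation}\label{eq.keys}
|K_y\cap K_{y'}|=\begin{cases}0&\text{if they have the same job,}\\|Q|+1&\text{otherwise.}\end{cases}
\end{equation}

The idea is as follows. Router needs nearly all agents in $B$ to call different members of $K$. Leaves of different jobs compete for the same keys, so some of them must be given more numbers. Anyone who has consulted a directory can do that, provided it does not know these leaves yet. Router must therefore keep the secrets of different jobs apart, by sending their requests to different cells. The helper lets all requests of one job follow the first one, so that Scheduler can in effect ask only one list per job. The helper needs an exit of its own, and this is the joker.

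\subsection{Where $\LNS$ is not routable}\label{sub.no}

\begin{proposition}\label{prop.no}
If Asker wins $\Gamma$ with a joker, then $\LNS$ is not routable on $G_\Gamma$.
\end{proposition}

\begin{proof}
Scheduler prevents success in four stages.

\emph{Stage 1.} Scheduler selects agents in $K$ as long as possible. Afterwards $S_k=K$ for all $k\in K$, and from then on whoever knows one member of $K$ knows all of them. Say that $x$ \emph{serves} $k\in K$ if $x$ calls $k$ after this stage. An agent is clean before it serves and not afterwards. So only agents in $B$ serve, each at most once. Each $k$ stays inactive until it is served, so in a successful play all of $K$ is served. As $|K|=|B|-|Q|$, success requires that
\begin{equation}\label{eq.hall}
\text{every }X\subseteq B\text{ serves at least }|X|-|Q|\text{ different members of }K.
\end{equation}

\emph{Stage 2.} Scheduler selects each leaf once.

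\emph{Stage 3.} Scheduler follows Asker's winning strategy. When it names $(j,L)$, Scheduler selects the request $y=(j,L)$ until $y$ calls a cell, and treats that cell as Chooser's answer. The stage ends when some cell is called for the second time.

Suppose that in Stage 2 or 3 Router routes an agent $x$ into $K$. The first time this happens, Scheduler abandons the plan and runs $x$. Nobody who knows a cell has been selected before, so all directories are fresh. By Lemma~\ref{lem.elem}.5, $x$ calls all of them, and they cease to be clean without having served. Since $|W|>|Q|$, condition \eqref{eq.hall} fails for $X=W$.

So assume that there is no such call. In Stage 2 each leaf then calls its request. In Stage 3 the request $y=(j,L)$ calls a cell in $L$, or it calls the fresh helper $h_j$ and then a cell in $L+d$. As Asker wins with a joker, some request $y$ eventually calls a cell that was called before by a request $y'$ of another job. Let $P$ be the set of leaves of $y$ and of $y'$. Now $y$ knows all of $P$, and the directories are still fresh.

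\emph{Stage 4.} Scheduler runs $y$, who calls all directories and no member of $P$. From then on, whoever knows a directory knows all of $P$, by Lemma~\ref{lem.elem}.3. Only directories have edges to leaves, so no member of $P$ is ever called. Scheduler next selects agents outside $P$ as long as possible. This makes all agents in $B\setminus P$ experts. The rest of the play is arbitrary.

At this point each leaf in $P$ has only been in its call of Stage 2, so its options in $K$ belong to $K_y\cup K_{y'}$. Its next call goes to a member of $K$ or to an expert, and then it is no longer clean. Hence $P$ only serves members of $K_y\cup K_{y'}$. By \eqref{eq.keys} there are $|P|-|Q|-1$ of these, so \eqref{eq.hall} fails for $X=P$.
\end{proof}

\subsection{Where $\LNS$ is routable}\label{sub.yes}

In this direction Router must cope with every order of callers, including orders that do not resemble a play of the list game.

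\begin{proposition}\label{prop.yes}
If Chooser wins $\Gamma$ without a joker, then $\LNS$ is routable on $G_\Gamma$.
\end{proposition}

\begin{proof}
A leaf is \emph{needy} if it knows no helper, cell or directory. The \emph{opening} lasts as long as there are needy leaves of at least two jobs. We will describe how Router can play the opening without routing any agent from $B$ into $K$.

This suffices. Clean agents are active, so the play cannot end during the opening. As plays are finite, the opening ends. At that moment all of $B$ is clean, and all needy leaves belong to one job. By \eqref{eq.keys} they have different keys. Put $\mu(k)=(y,k)$ for each needy leaf $(y,k)$, and extend $\mu$ to a bijection from $K$ to $B\setminus Q$. The other agents in $B\setminus Q$ know a helper, cell or directory, so they have all numbers in $K$. Now Lemma~\ref{lem.match} applies.

\medskip\noindent\textbf{The rules.}
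In the opening, agents in $K$ are routed arbitrarily. These calls stay within $K$. A selected agent $x\in B$ is routed as follows.
\begin{itemize}
\item[(R1)] If $x$ knows a directory, it calls a needy leaf that it does not know, and that knows no needy leaf other than itself.
\item[(R2)] If $x$ knows a cell and no directory, it calls $w_x$.
\item[(R3)] Otherwise $x$ is a leaf, request or helper of some job $j$.
\begin{itemize}
\item[(a)] A fresh leaf calls its request, and a fresh helper calls $d$.
\item[(b)] If (a) does not apply and $x$ does not know $h_j$, it calls $h_j$.
\item[(c)] In the remaining case $x$ calls the cell $c_j$ defined next.
\end{itemize}
\end{itemize}
Router keeps a simulated play of $\Gamma$. When $h_j$ is called for the first time, the caller is a request $y=(j,L)$ or a leaf of such a request. Router then lets Asker name $(j,L)$, and defines $c_j\in L$ as the answer of Chooser's winning strategy. So the cells $c_j$ differ from each other and from $d$.

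\medskip\noindent\textbf{The invariant.}
For $x\in B$ let $\Lambda_x$ be the set of currently needy leaves that $x$ knows. We maintain:
\begin{itemize}
\item[(I1)] If $x$ is a request or helper of job $j$, or a leaf of job $j$ that has never been called, then $\Lambda_x$ only contains leaves of job $j$.
\item[(I2)] If $c_j$ is defined, then $\Lambda_{c_j}$ only contains leaves of job $j$. For all other cells $c$, $\Lambda_c=\emptyset$.
\item[(I3)] If a directory $w$ has never been called, then $\Lambda_w=\emptyset$.
\item[(I4)] Every $\Lambda_x$ contains leaves of at most one job.
\end{itemize}
These hold initially. They are not harmed when a leaf ceases to be needy or when a new $c_j$ is defined.

Under (R1) the callee ceases to be needy and contributes no other needy leaf. So $\Lambda_x$ does not grow. The callee receives this set, and as it has now been called, only (I4) concerns it. Under (R2), $w_x$ has never been called: only $x$ calls it, and after doing so $x$ knows a directory. By (I3), $\Lambda_x$ again does not grow, and only (I4) concerns the callee. For (R3), note that leaves are only called under (R1), after which they know a directory. So a caller under (R3) is covered by (I1). Its callee is covered by (I1) or (I2) for the same job, except when a fresh helper calls $d$, and then both sets are empty. Thus all rules preserve the invariant.

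\medskip\noindent\textbf{The rules can be followed.}
This is clear for (R2) and (R3a). In (R3b), $x$ is a request or a leaf that has called its request, so it has the number of $h_j$.

In (R3c), $x$ knows $h_j$, and $h_j$ is not fresh. By Lemma~\ref{lem.elem}.3, $x$ knows everything that $h_j$ knew just after the first call in which it took part. Had $h_j$ made that call, $x$ would know the cell $d$. So it was the call to $h_j$ that defined $c_j\in L$, and its caller knew the request $(j,L)$. Hence $x$ has the number of $c_j$. As $x$ knows no cell, $c_j$ is an option.

In (R1), $x$ has all numbers. By (I4), and because the opening is not over, some job $j$ has needy leaves of which $x$ knows none. A needy leaf has never been called. It has made at most one call, as a second call would have gone to its helper. If a needy leaf of job $j$ is fresh, Router chooses it. Otherwise Router chooses the needy leaf of job $j$ whose only call came first. The other needy leaves of job $j$ were fresh at that time, so it does not know them. By (I1) it knows no needy leaf of another job.
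\end{proof}

\begin{theorem}\label{thm.route}
It is $\PSPACE$-complete to decide whether $\LNS$ is routable on a given initial gossip graph. This also holds for graphs with exactly two strongly connected components.
\end{theorem}

\begin{proof}
Plays have at most $n(n-1)$ rounds, so a depth-first search evaluates the game in polynomial space. Hardness follows from Lemma~\ref{lem.list} and Propositions~\ref{prop.no} and~\ref{prop.yes}.
\end{proof}

The number of components cannot be lowered: on a strongly connected graph every play is successful, by Lemma~\ref{lem.elem}.2.

\section{Conclusions and further research}\label{sec.end}

\paragraph*{Conclusions}
We gave the choice of the caller and the choice of the callee to different players with full information. For $\LNS$ on weakly connected initial gossip graphs, the four resulting cases are as follows. The class of graphs grows strictly from each row to the next.
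\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
choice of caller & choice of callee & success is guaranteed on & \\\hline
hostile & hostile & suns & \cite{dynamic}\\
hostile & friendly & a $\PSPACE$-complete class & Theorem~\ref{thm.route}\\
friendly & hostile & graphs without a hinge & Theorem~\ref{thm.schedule}\\
friendly & friendly & all but (double) bushes & \cite{dynamic}\\\hline
\end{tabular}
\end{center}

\paragraph*{Relevance}
A coordinator who runs $\LNS$, and who may control either when agents speak or whom they address, should prefer the former. It works on more networks, a good strategy is easy to compute, and that strategy needs at most one call more than a shortest successful sequence. The results also show that the simple characterizations of \cite{dynamic} depend on treating both choices alike. The same protocol encodes quantified Boolean formulas once the callees are chosen to counter the environment.

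\paragraph*{Further research}
Our Router sees the whole history. If each agent must choose its callee from its own history alone, our negative results on routability remain valid, but the strategies in Lemma~\ref{lem.match} and Proposition~\ref{prop.yes} are no longer available. We do not know the complexity of that version. Likewise, our Scheduler sees who is called, and we do not know on which graphs an order of callers fixed in advance suffices. Finally, is routability decidable in polynomial time on acyclic graphs?

\section*{Appendix}

It is $\PSPACE$-complete to decide the truth of a formula
\[\Phi=\forall p_1\exists q_1\cdots\forall p_m\exists q_m\ \varphi,\]
where $\varphi$ is a conjunction of clauses with at most three literals each \cite{sm,gj}. We encode truth values by taken cells and test them with a further job, as in the hardness proof for online stochastic matching in \cite{ppsw}. We must also ensure that Asker gains nothing by ignoring the order of the quantifiers. Penalizing such play is a familiar step in hardness proofs for online games \cite{bohm,fuchs}. Here Chooser will show that the order was ignored by correctly guessing a bit of the next job.

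\begin{proof}[Proof of Lemma~\ref{lem.list}]
We first build a list game that Chooser wins iff $\Phi$ is true. The jobs are $0,1,\dots,m$. The cells are the tuples $(i,p,s,q,g,f,t)$, where $1\leq i\leq m$ and the other six entries are bits. Such a cell \emph{belongs to} job $i$. Job $i\geq1$ has four lists, one for each value of $(p,s)$, consisting of all cells that start with $(i,p,s)$. So when job $i$ is played, Asker fixes bits $p_i,s_i$, and Chooser fixes a value $q_i$, a guess $g_i$ and a flag $f_i$. The bit $t$ only provides two copies of each cell. Consider these constraints:
\begin{itemize}
\item[(C1)] $f_1=0$;
\item[(C2)] for each $1<i\leq m$: if $f_i=1$, then $f_{i-1}=1$ or $g_{i-1}=s_i$;
\item[(C3)] for each clause of $\varphi$: the clause is true or $f_m=1$.
\end{itemize}
Each constraint mentions bits of at most four jobs. A \emph{violation} of a constraint is a set of cells, one belonging to each job mentioned, whose bits make the constraint false. The lists of job $0$ are all violations. There are at most $64^4$ per constraint, and (C1) has at least one.

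\medskip\noindent\textbf{If $\Phi$ is false.}
Asker names the jobs $1,\dots,m$ in order. The bits $p_i$ follow a strategy that makes $\varphi$ false. Further, $s_1=0$, and $s_i=1-g_{i-1}$ for $i>1$. If (C1) and (C2) hold, then all flags are $0$, and so (C3) fails. In any case some violation consists entirely of taken cells. Asker names it for job $0$ and wins.

\medskip\noindent\textbf{If $\Phi$ is true.}
Fix functions $F_i$ such that $\varphi$ holds whenever $q_i=F_i(p_1,\dots,p_i)$ for all $i$. When job $i\geq1$ is named, Chooser acts as follows.
\begin{itemize}
\item If the jobs $1,\dots,i-1$ have all been played and have flag $0$, then $f_i=0$ and $q_i=F_i(p_1,\dots,p_i)$. Otherwise $f_i=1$ and $q_i=0$.
\item If $i<m$ and job $i+1$ has been played, then $g_i=s_{i+1}$. Otherwise $g_i=0$.
\end{itemize}
There are two cells with these bits. Only job $0$ can have taken one of them, so one is available.

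Once the jobs $1,\dots,m$ have been played, in any order, all constraints hold. This is clear for (C1). For (C2), let $f_i=1$ and $f_{i-1}=0$. Had job $i-1$ been played before job $i$, the first rule would have given $f_i=0$. So it was played later, and $g_{i-1}=s_i$. For (C3), if $f_m=0$ then all flags are $0$, and $\varphi$ is true.

It remains to answer job $0$, whenever it is named. If all cells of the named violation had been taken, then playing the remaining jobs by the rules above would produce bits that falsify a constraint. We have just excluded this. So Chooser can take a cell of the violation, and wins.

\medskip\noindent\textbf{The joker.}
Let $\Gamma$ be the disjoint union of two copies of this game. If $\Phi$ is true, Chooser wins by playing the copies separately. If $\Phi$ is false, Asker follows the winning strategy in the first copy until Chooser loses or takes the joker. In the latter case the joker is gone, and Asker wins in the second copy.
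\end{proof}

\end{document}
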